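# Critical Slowing Down Near Splitting Transitions in Rate-Distortion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a continuous reproduction alphabet, an optimal representation can gain a point in two ways: a new point is born with zero mass, or an existing point splits. Births are known to slow down the Arimoto-Blahut algorithm on finite alphabets. We determine what the algorithm does at a split. We assume a regularity condition which, for squared error, holds for every bounded scalar source at every slope. At a split, the $k$-th iterate lies at distance of order $k^{-1/4}$ from the solution, compared with $k^{-1/2}$ elsewhere, and has a scaling limit independent of the initial density. The Lagrangian, in contrast, converges faster: the gap per splitting direction drops from $1/(2k)$ to between $1/(8k)$ and $1/(4k)$. Near a nondegenerate split we obtain the scaling limit throughout the critical window, whose time scale is the inverse square of the distance to the transition.

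## I. Introduction

Let $X\sim p$ be a source, $\mathcal Y$ a reproduction alphabet and $d\ge0$ a distortion measure. A point of slope $-\beta$ on the rate-distortion (RD) curve is found by minimizing the Lagrangian $I(X;Y)+\beta\,\mathbb E d(X,Y)$. Equivalently, one minimizes

$$L_\beta(q)=-\mathbb E\log Z_q(X),\qquad Z_q(x)=\int e^{-\beta d(x,y)}q(dy),\tag{1}$$

over distributions $q$ on $\mathcal Y$. The Arimoto-Blahut (AB) algorithm [1], [2] iterates

$$q_{k+1}=c_{q_k}\,q_k,\qquad c_q(y)=\mathbb E\big[e^{-\beta d(X,y)}/Z_q(X)\big].\tag{2}$$

This step never increases $L_\beta$. A distribution $q$ is optimal exactly when $c_q\le1$, with equality on its support [2], [3].

For finite alphabets, Agmon, Benger, Ordentlich and Tishby [4] showed that AB suffers *critical slowing down* near values of $\beta$ at which the optimal support changes size. There the mass of a representor tends to zero, and an eigenvalue of a Jacobian matrix $A$ vanishes with it. They also observed that the classical $O(1/k)$ bound on the Lagrangian is insensitive to these transitions.

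On a continuous alphabet the optimal support is often still finite, but a second kind of transition appears: a representor of positive mass can *split* [5], [6]. No mass need vanish, and at the transition the matrix $A$ on the optimal support can be invertible. Does AB slow down at a split, and if so, by what law?

In this work we answer this question by finding the scaling limit of the iterates. At a split the distribution converges with a worse exponent, while the Lagrangian converges with a better constant. A birth changes neither. Near the first split of a scalar source, the limit depends on the source only through its kurtosis. The number of iterations needed to improve on the unsplit solution is then asymptotically a constant times the inverse square of the distance to the transition.

## II. Related Work

Convergence of AB was proved in [1]–[3], and the $O(1/k)$ bound is due to Boukris [7]. Nakagawa et al. [8] studied sublinear convergence of the capacity algorithm, and Agmon [9] studied RD bifurcations, both on finite alphabets. Wang [10] diagonalized the linearized iteration for a Gaussian source at positive rate.

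Fix [5] and Rose [6] established discreteness of optimal reproductions under squared error. Rose distinguished births from splits and gave the covariance condition for a split. Zou et al. [11] recently analyzed which of the two occurs at the first transition under Bregman losses. These results describe the solutions rather than the iterates.

The closest algorithmic results concern optimization over measures. Chizat [12] proved an $O(\log k/k)$ gap for entropic mirror descent, a relative of (2), and gave an example with gap of order $1/k$. Pouchol and Verdier [13] studied (2) under the name ML-EM and applied Laplace's method in an explicitly solvable case. At a split, Laplace's method with a fixed potential generally gives the wrong answer, because the iterates change the potential at leading order.

The exponent $1/4$ is familiar from overfitted mixtures [14], where parametric EM is also slow [15]. Our condition (4) below is modeled on the dual certificates of sparse deconvolution [16]. The last step of our proof, which matches lower bounds against an energy identity, follows an idea of Sandier and Serfaty [17].

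## III. Critical Points on a Continuous Alphabet

Throughout, $\mathcal Y\subset\mathbb R^n$ is compact and convex with nonempty interior, and $q_0$ is a positive Lipschitz density on it. The source alphabet is arbitrary. We assume that $\mathbb E d(X,y)<\infty$ and that $d(x,\cdot)$ is $C^5$. Its derivatives of orders one to five are bounded by some $M(x)\ge1$ with $\mathbb E e^{tM(X)}<\infty$ for all $t$. For squared error, $d=\frac12|x-y|^2$, this admits every sub-Gaussian source. Inner products and unlabeled norms are those of $L^2(p)$, and logarithms are natural.

Fix $\beta_*>0$ and a minimizer $q_*=\sum_i w_i\delta_{y_i}$ of $L_{\beta_*}$ with finitely many atoms, all interior to $\mathcal Y$. At $\beta=\beta_*$ define

$$V=-\log c_{q_*},\qquad \psi_y(x)=\frac{e^{V(y)-\beta_*d(x,y)}}{Z_{q_*}(x)},\qquad T\theta(y)=\langle\theta,\psi_y\rangle .\tag{3}$$

Then $V\ge0$, $V(y_i)=0$ and $\sum_iw_i\psi_{y_i}=1$. The function $\psi_y$ is the density of the backward channel, so $T\theta(y)$ is the mean of $\theta(X)$ given $y$. On the support, the matrix of [4] is $A_{ij}=w_j\langle\psi_{y_i},\psi_{y_j}\rangle$. Let $\rho(y)$ be the distance from $y$ to the nearest atom, and let $\mathcal Y_i$ be the Voronoi cell of $y_i$.

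A birth requires a zero of $V$ off the support. A split requires a degenerate zero on it.

**Definition 1.** The *soft directions* at $y_i$ are the vectors in $\ker\nabla^2V(y_i)$. Let $s_i$ be the dimension of this kernel, and put $s=\sum_iw_is_i$. We call $\beta_*$ a *splitting point* if $s>0$.

For squared error, $\nabla^2V(y_i)=\beta_*I-\beta_*^2\operatorname{Cov}(X\mid y_i)$, so this is Rose's condition.

Call a $C^3$ function on $\mathcal Y$ *pinned* if it vanishes at every atom, together with its first derivatives in the soft directions. Let $\mathcal H=\{\theta\in L^2(p):T\theta\text{ is pinned}\}$. Its elements have mean zero, since $\mathbb E\theta=\sum_iw_iT\theta(y_i)$.

**Definition 2.** The solution $q_*$ is *regular* if the following two conditions hold.

1. The functions $\psi_{y_i}$, together with their $y$-derivatives along a basis of soft directions at each atom, are linearly independent.
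2. For some $\zeta\in\mathcal H$ and $C<\infty$,

$$T\zeta+C\sqrt V\ge\rho^2\quad\text{on }\mathcal Y.\tag{4}$$

Regularity allows simultaneous births and splits, and zeros of $V$ of any order. In the standard cases it is automatic (see Appendix D):

**Proposition 1.** *Consider squared error.*

*(a) If $X$ has a density on $\mathbb R^n$, every solution with finitely many atoms, all interior, is regular.*

*(b) If $n=1$ and the support of $X$ lies in the interior of $\mathcal Y$, then at every $\beta_*>0$ every solution has finitely many atoms, all interior, and is regular.*

## IV. Slowing Down of Arimoto-Blahut

Let $q_*$ be regular, and run (2) from $q_0$ at the fixed multiplier $\beta=\beta_*+\delta$. Put $\Delta_k=L_\beta(q_k)-L_\beta(q_*)$, and let $W$ denote the Wasserstein-1 distance.

Let $\dot V$ be the $\beta$-derivative of $-\log c_{q_*}$ at $\beta_*$, with $q_*$ held fixed. By linear independence, there is a unique $\xi\perp\mathcal H$ for which $U=\dot V-T\xi$ is pinned. Since $\int c_{q_*}dq_*=1$ for every $\beta$, we have $\mathbb E\xi=\int\dot V\,dq_*=0$.

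At the atom $y_i$, write $u\in\mathbb R^n$ as $z+v$, with $v$ soft and $z$ orthogonal to the soft directions. We magnify the two parts differently:

$$y_i^k(u)=y_i+k^{-1/2}z+k^{-1/4}v,\qquad q_{k,i}(u)=\frac{q_k(y_i^k(u))}{k^{\alpha_i}\,q_k(\mathcal Y_i)},\qquad \alpha_i=\frac n2-\frac{s_i}4 .\tag{5}$$

We set $q_{k,i}(u)=0$ when $y_i^k(u)\notin\mathcal Y_i$, so that $q_{k,i}$ is a probability density. With all derivatives taken at $y_i$, define

$$\begin{aligned}V_i(u)&=\tfrac12\nabla^2V[z,z]+\tfrac12\nabla^3V[z,v,v]+\tfrac1{24}\nabla^4V[v,v,v,v],\\ [G]_i(u)&=\nabla G\cdot z+\tfrac12\nabla^2G[v,v].\end{aligned}\tag{6}$$

Nonnegativity of $V$ forces $\nabla^3V[v,v,v]=0$, so $kV(y_i^k(u))\to V_i(u)\ge0$. Likewise $\sqrt k\,G(y_i^k(u))\to[G]_i(u)$ for pinned $G$.

For $b\in\mathbb R$ and $\theta\in\mathcal H$, let

$$\Lambda(b,\theta)=\sum_iw_i\log\int_{\mathbb R^n}e^{-V_i(u)-[bU+T\theta]_i(u)}\,du\tag{7}$$

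if $bU+T\theta\ge0$ on $\{V=0\}$, and let $\Lambda=+\infty$ otherwise. This function is convex. When it is finite, $\mu_i(b,\theta)$ denotes the probability density proportional to the $i$-th integrand.

The following heuristic explains its role. To first order, $\log c_{q_k}\approx-V-\delta U-Tm_k$, where $m_k$ measures the deviation of $Z_{q_k}$ from $Z_{q_*}$. Summing over the iterations gives

$$\log q_k\approx-kV-\sqrt k\,(bU+T\theta_k),\qquad b=\delta\sqrt k,\qquad \theta_k=k^{-1/2}\sum_{j<k}m_j .$$

Computing $m_k$ from this density gives $\sqrt k\,m_k\approx-\nabla_\theta\Lambda(b,\theta_k)$. If $\theta_k$ depends on $b$ alone, we arrive at

$$\theta(b)+b\,\theta'(b)=-2\nabla_\theta\Lambda(b,\theta(b)).\tag{8}$$

At $b=0$ this says that $\theta$ minimizes $\Lambda(0,\theta)+\frac14\|\theta\|^2$. The next two theorems, proved in Appendices A–C, confirm this picture.

**Theorem 2.** *Let $q_*$ be regular and $\beta=\beta_*$. The function $\Lambda(0,\theta)+\frac14\|\theta\|^2$ has a unique minimizer $\theta_*\in\mathcal H$, and the following hold as $k\to\infty$.*

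*(a) For every $i$, $q_k(\mathcal Y_i)\to w_i$ and $q_{k,i}\to\mu_i(0,\theta_*)$ in $L^1$.*

*(b) $W(q_k,q_*)\asymp k^{-1/4}$ if $s>0$, and $W(q_k,q_*)\asymp k^{-1/2}$ if $s=0$.*

*(c) The gap in the Lagrangian satisfies*

$$k\Delta_k\longrightarrow\frac n2-\frac s4-\frac{\|\theta_*\|^2}8 .\tag{9}$$

*Moreover $\|\theta_*\|^2\le s$, with equality if every $V_i$ vanishes identically.*

Accuracy $\varepsilon$ in the distribution therefore costs order $\varepsilon^{-4}$ iterations at a splitting point and order $\varepsilon^{-2}$ elsewhere. The constant (9) lies in $[\frac n2-\frac{3s}8,\frac n2-\frac s4]$, so it falls below $n/2$ exactly at splitting points.

Further degeneracy does not worsen the exponent. For example, take squared error and let $X$ equal $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. At $\beta_*=1$ we have $q_*=\delta_0$ and $V\asymp y^6$. The density proportional to $q_0e^{-kV}$ has width $k^{-1/6}$, whereas the iterates have width $k^{-1/4}$.

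In the extreme case $V\equiv0$, the iteration is the population EM algorithm for a mixing density:

**Corollary 2.1.** *Let $p=\sum_iw_i\mathcal N(y_i,\beta^{-1}I)$ be any finite Gaussian mixture with means interior to $\mathcal Y$. Under squared error,*

$$D\big(p\,\big\|\,q_k*\mathcal N(0,\beta^{-1}I)\big)=\frac{n+o(1)}{8k}.$$

Indeed, $q_*=\sum_iw_i\delta_{y_i}$ has $c_{q_*}\equiv1$, and the divergence equals $\Delta_k$. The constant does not depend on the number, positions or weights of the components.

We now let $\beta$ approach the transition from either side.

**Theorem 3.** *Let $q_*$ be regular and* nondegenerate, *meaning that $V\ge c\rho^4$ for some $c>0$. Then $\Lambda$ is finite and smooth. Equation (8) has a unique solution that is continuous on $\mathbb R$ and differentiable off $0$, and $\theta(0)=\theta_*$.*

*Let $k\to\infty$ and $\beta\to\beta_*$ with $\sqrt k(\beta-\beta_*)\to b\in\mathbb R$. Then $q_k(\mathcal Y_i)\to w_i$, $q_{k,i}\to\mu_i:=\mu_i(b,\theta(b))$ in $L^1$, and*

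$$k\Delta_k\longrightarrow\gamma(b):=\sum_iw_i\int\big(V_i+b[U]_i\big)d\mu_i+\tfrac12\|\nabla_\theta\Lambda(b,\theta(b))\|^2-\tfrac12b^2\|\xi\|^2 .\tag{10}$$

## V. The First Split and the IB Framework

Consider squared error on an interval containing $0$ in its interior. Let $X$ have mean $0$, variance $1$ and kurtosis $\kappa=\mathbb EX^4<3$, and suppose that $\mathbb Ee^{yX}<e^{y^2/2}$ for $y\ne0$. The uniform and symmetric binary sources are examples. These assumptions force $\mathbb EX^3=0$, and $\delta_0$ is optimal exactly for $\beta\le\beta_*=1$.

Here $V(y)=y^2/2-\log\mathbb Ee^{yX}\ge cy^4$, so Theorem 3 applies with $\zeta=0$. At $y=0$, the function $\psi_y$ and its first two derivatives are $1$, $x$ and $x^2-1$. Also $\dot V=-y^2/2+O(y^4)$, so $\xi=0$.

Put $a(b)=b-\langle\theta(b),x^2-1\rangle$, and let $\sigma^2(b)$ be the variance of the limit profile $\mu_b$. Then $-\nabla_\theta\Lambda=\frac12\sigma^2(x^2-1)$, and (7), (8) and (10) become

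$$\mu_b(v)\propto\exp\Big(-\frac{3-\kappa}{24}v^4+\frac{a(b)}2v^2\Big),\qquad (b\,a)'=2b-(\kappa-1)\sigma^2,\tag{11}$$

$$\gamma(b)=\frac{3-\kappa}{24}\int v^4d\mu_b-\frac b2\sigma^2+\frac{\kappa-1}8\sigma^4 .\tag{12}$$

The source enters only through $\kappa$. At the transition itself, $a=-(\kappa-1)\sigma^2$ and $\gamma(0)=\frac14-\frac{\kappa-1}8\sigma^4$. The binary source gives $\frac14$, and the Gaussian source gives $\frac18$ by Corollary 2.1. Both ends of the range in Theorem 2 are thus attained.

Above the transition we obtain the following law (see Appendix D):

**Corollary 3.1.** *For these sources, let $k(\beta)$ be the first $k$ with $L_\beta(q_k)<L_\beta(\delta_0)$. The function (12) has exactly one positive zero $b_\kappa$, and*

$$k(\beta)=\frac{b_\kappa^2+o(1)}{(\beta-1)^2}\qquad\text{as }\beta\downarrow1 .$$

For comparison, an eigenvalue of $A$ that vanishes linearly at a transition gives the time scale $(\beta-\beta_*)^{-1}$ in [4].

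Our results also apply to the information bottleneck (IB) [18], which is an RD problem whose reproduction letters are decoder distributions [19]. Let $X$ be finite, and let a binary relevance variable equal $1$ with probability $t_x\in(0,1)$ given $X=x$. Take $d(x,y)$ to be the binary divergence $D(t_x\|y)$, on a compact interval $\mathcal Y\subset(0,1)$ containing every $t_x$ in its interior.

**Proposition 4.** *At every $\beta_*>0$, every solution of this IB problem has finitely many atoms, all interior, and is regular.*

Theorem 2 therefore covers every transition of every such problem. It concerns AB on the interval of decoders, which differs from the iteration of [18] that moves finitely many decoders.

## VI. Discussion

On a continuous alphabet the Lagrangian does detect splitting transitions, and it does so in a misleading way. A rule that stops when the gap reaches a small $\varepsilon$ stops sooner at a splitting point than elsewhere. Yet it returns a distribution at distance of order $\varepsilon^{1/4}$ from the solution, rather than $\varepsilon^{1/2}$.

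Theorem 2 allows arbitrary degeneracy of $V$, but we have obtained the critical window only under the hypothesis of Theorem 3. We have not treated solutions with infinite support. We expect our limits to describe AB on a fine grid until the peaks shrink to the grid spacing, but have not proved this.

## Appendix A: The Limit Equation

We prove Theorems 2 and 3 together. *Case I* is the setting of Theorem 2, with $J=\{0\}$. *Case II* is that of Theorem 3, with $J=[-B,B]$ for an arbitrary $B>0$. Put $\alpha=\sum_iw_i\alpha_i=n/2-s/4$. The positive constants $c,C$ may change from line to line.

The operator $T$ is bounded from $L^2(p)$ to $C^3(\mathcal Y)$. At $y=y_i+z+v\in\mathcal Y_i$, with $\omega=|z|+|v|^2$, Taylor's formula gives

$$V=V_i+O(\omega^{5/2}),\qquad G=G(y_i)+\nabla G(y_i)\cdot v+[G]_i+O(\|G\|_{C^3}\,\omega^{3/2}).\tag{13}$$

It also gives $V=\frac12\nabla^2V[z,z]+O(|z|\rho^2+\rho^4)$. Hence

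$$\sqrt V+\rho^2\asymp\omega,\qquad |G|\le C\|G\|_{C^3}(\sqrt V+\rho^2)\ \text{ for pinned }G.\tag{14}$$

Call a pinned $G$ *confining* if $G\ge c\rho^2-C\sqrt V$ for some $c,C>0$. For such $G$, at $y_i^k(u)\in\mathcal Y_i$,

$$kV+\sqrt k\,G\ \ge\ \sqrt k(\sqrt V+c\rho^2)-C\ \ge\ c(|z|+|v|^2)-C.\tag{15}$$

The same lower bound holds in the limit for $V_i+[G]_i$. In particular $\Lambda(0,\zeta)<\infty$. In Case II, (14) shows that every pinned function is confining, with locally uniform constants, so $\Lambda$ is finite and smooth.

The function $\Lambda(0,\cdot)$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. Restricting the integrals to the unit ball shows that it is at least $-C(1+\|\theta\|)$. Thus $\theta_*$ exists and is unique.

**Lemma 5.** *Let $\Lambda(b,\theta)<\infty$ and $G=bU+T\theta$.*

*(a) For every $\eta>0$ there is $C$ such that $G\ge-\eta\rho^2-C\sqrt V$.*

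*(b) The integral $\int e^{-t_1V_i-t_2[G]_i}du$ is finite, and hence smooth, for $t_1,t_2>0$. Moreover $\int(V_i+\frac12[G]_i)\,d\mu_i(b,\theta)=\alpha_i$.*

*Proof.* Let $F(R)$ be the maximum of $-V_i-[G]_i$ on $\{|u|\le R\}$. This polynomial has gradient $O(R^3)$ there. Integrating its exponential over a ball of radius $R^{-3}$ around a maximizer shows that $F(R)=O(\log R)$.

The function $F$ is semialgebraic. A semialgebraic function of $R$ is either eventually zero or asymptotic to a nonzero multiple of a rational power of $R$ [20]. Hence $F$ is bounded.

The substitution $(z,v)\mapsto(tz,\sqrt t\,v)$ now gives $t^2V_i+t[G]_i\ge-C$ for all $t>0$. Therefore $[G]_i\ge-C\sqrt{V_i}$. By (13) and (14), this proves (a) in a neighborhood of the atoms. Outside that neighborhood $G+\eta\rho^2>0$ on $\{V=0\}$, and (a) follows by compactness.

The same bound gives $t_1V_i+t_2[G]_i\ge t^2V_i+t\,|[G]_i|-C$ for small enough $t>0$. The substitution also gives

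$$\int e^{-t^2V_i-t[G]_i}du=t^{-2\alpha_i}\int e^{-V_i-[G]_i}du .$$

This proves finiteness in (b), and differentiating at $t=1$ proves the identity. ∎

**The solution of (8).** In Case II, use the time variable $\tau=\log|b|$ on either half-line. Since $\nabla_\theta\Lambda$ is monotone, any two solutions satisfy $\frac d{d\tau}\|\theta-\tilde\theta\|\le-\|\theta-\tilde\theta\|$. So $|b|\,\|\theta-\tilde\theta\|$ is nonincreasing in $|b|$, and at most one solution is bounded near $0$.

Since $\theta_*=-2\nabla_\theta\Lambda(0,\theta_*)$, monotonicity also gives $\frac d{d\tau}\|\theta-\theta_*\|\le C|b|$ on $J$. The solution started from $\theta_*$ at $b_0\ne0$ therefore exists for all larger $|b|$, with $\|\theta-\theta_*\|\le C|b|$ on $J$. As $b_0\to0$ these solutions are Cauchy, and their limit is the required solution. By (8) its derivative is bounded on $J\setminus\{0\}$.

**An energy identity.** In both cases set $\theta(0)=\theta_*$ and

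$$g=\tfrac12(\theta+b\theta'),\qquad h(b)=-\Lambda(b,\theta(b)),\qquad P(b)=\sum_iw_i\int(V_i+b[U]_i)\,d\mu_i .$$

Here $\mu_i=\mu_i(b,\theta(b))$, and terms of the form $b\theta'$ or $bh'$ are read as $0$ at $b=0$. In Case II, $g=-\nabla_\theta\Lambda$. The functions $\theta,g,h,P$ are Lipschitz on $J$.

We have $\langle g,\theta\rangle=\sum_iw_i\int[T\theta]_i\,d\mu_i$. In Case II this is immediate. In Case I it is the stationarity of $\Lambda(0,t\theta_*)+\frac14t^2\|\theta_*\|^2$ at $t=1$, where differentiation is allowed by Lemma 5(b).

For $b\ne0$ we also have $h'=\sum_iw_i\int[U]_i\,d\mu_i+\langle g,\theta'\rangle$. Combining these facts with the identity in Lemma 5(b) gives

$$\alpha+\tfrac12b\,h'(b)=P(b)+\|g(b)\|^2 .\tag{16}$$

Define $\gamma=P+\frac12\|g\|^2-\frac12b^2\|\xi\|^2$. This is (10) in Case II, and by (16) its value at $0$ is (9).

Under $\mu_i$, given $v$, the variable $z$ is Gaussian with precision matrix equal to the Hessian of the nonnegative quadratic $z\mapsto V_i(z+v)$. Hence $\int V_i\,d\mu_i\ge(n-s_i)/2$, and (16) gives $\|\theta_*\|^2=4(\alpha-P(0))\le s$. If all $V_i$ vanish, then $s=n$ and $P(0)=0$, so equality holds.

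**A confining reference curve.** For each $\eta\in(0,1)$ there is a curve $\vartheta:J\to\mathcal H$ such that, for every $b\in J$,

- $bU+T\vartheta$ is confining;
- $\|\vartheta-\theta\|\le\eta$ and $\Lambda(b,\vartheta)\le-h(b)+\eta$;
- with $\tilde g=\frac12(\vartheta+b\vartheta')$, every $\bar\theta\in\mathcal H$ satisfies

$$\Lambda(b,\vartheta)-\Lambda(b,\bar\theta)-\langle\tilde g,\bar\theta-\vartheta\rangle-\tfrac14\|\bar\theta-\vartheta\|^2\le\eta .\tag{17}$$

In Case II take $\vartheta=\theta$ and use convexity. In Case I take $\vartheta=(1-t)\theta_*+t\zeta$ with $t>0$ small. Then $T\vartheta$ is confining by (4) and Lemma 5(a), and convexity gives $\Lambda(0,\vartheta)\le\Lambda(0,\theta_*)+O(t)$. The left side of (17) equals $\Psi(\vartheta)-\Psi(\bar\theta)$, where $\Psi=\Lambda(0,\cdot)+\frac14\|\cdot\|^2$. It is therefore at most $\Psi(\vartheta)-\Psi(\theta_*)=O(t)$.

## Appendix B: Estimates on the Iterates

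We consider pairs $(k,\delta)$ with $|\delta|\le\beta_*/2$ and $b_k:=\delta\sqrt k\in J$. Decreasing $k$ preserves these conditions. All error terms refer to $k\to\infty$ and are uniform in $\delta$. We write $\tilde O(k^a)$ for a quantity that is $O(k^{a+\epsilon})$ for every $\epsilon>0$.

Let $\phi_y^\delta=e^{-\beta d(\cdot,y)}/Z_{q_*}$, with numerator and denominator both taken at $\beta=\beta_*+\delta$, and let $c^\delta(y)=\mathbb E\phi_y^\delta$. Then $\phi^0_y=e^{-V(y)}\psi_y$ and $\int\phi_y^\delta\,dq_*=1$. The function $\phi^\delta$ involves only the differences $d(x,y)-d(x,y_i)$. So it, its reciprocal and the derivatives used below are bounded by $e^{CM(x)}$.

Set

$$r_k=\int\phi_y^\delta\,dq_k-1,\quad f_k=\int\psi_y\,dq_k-1,\quad m_k=r_k-\mathbb Er_k+\delta\xi,\quad\theta_k=\frac1{\sqrt k}\sum_{j<k}m_j .$$

Write $W_k=W(q_k,q_*)$, $w_{k,i}=q_k(\mathcal Y_i)$ and $c_k=c_{q_k}$. Then

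$$c_k(y)=\mathbb E\frac{\phi_y^\delta}{1+r_k},\qquad\Delta_k=-\mathbb E\log(1+r_k),\qquad|r_k|\le e^{CM}W_k .$$

For $\theta$ of mean zero, $\int T\theta\,dq_k=\langle\theta,f_k\rangle$.

**A rough bound.** The functions $\log c_j$ are uniformly Lipschitz, so $\log q_k$ is $Ck$-Lipschitz. Since $q_k$ has integral one over a convex body, $q_k\le Ck^n$.

We next use Csiszár's argument [3]. Jensen's inequality gives

$$c^\delta\log(c_j/c^\delta)\ge-\mathbb E[\phi^\delta_y\log(1+r_j)].$$

Integrating against $q_*$ yields $\int\log c_j\,dq'\ge\Delta_j+D(q'\|q_*)\ge\Delta_j$, where $q'=c^\delta q_*$. Summing over $j<k$ and using monotonicity, we obtain

$$\log q_k\le C\log k,\qquad k\Delta_k\le\int\log(q_k/q_0)\,dq'\le C\log k.\tag{18}$$

**Rates up to $k^\epsilon$.** Let $\mathcal E=\int V dq_k+\|r_k\|^2+\delta^2$, which is bounded. We have

$$r_k-f_k=\int(\phi^\delta_y-\phi^0_y)\,d(q_k-q_*)+\int(e^{-V}-1)\psi_y\,dq_k .$$

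Thus $\|r_k-f_k\|\le C(|\delta|W_k+\int Vdq_k)$, and in particular $\|f_k\|\le C\sqrt{\mathcal E}$. Condition (4) and the independence of the $\psi_{y_i}$ give, respectively,

$$\int\rho^2dq_k\le C\Big(\|f_k\|+\int\sqrt V\,dq_k\Big),\qquad W_k+\sum_i|w_{k,i}-w_i|\le C\Big(\|f_k\|+\int\rho\,dq_k\Big).\tag{19}$$

Since $\dot V=T\xi+U$, (14) and (19) imply $|\int\dot Vdq_k|\le C\sqrt{\mathcal E}$. In $C^1$ we have $c^\delta=e^{-V}(1-\delta\dot V)+O(\delta^2)$, and the remainder has integral zero against $q_*$. Therefore

$$-\mathbb Er_k=\int(1-e^{-V})\,dq_k+\delta\int e^{-V}\dot V\,dq_k+O(\delta^2W_k).\tag{20}$$

Next, $r_k-\log(1+r_k)\ge\frac12r_k^2e^{-CM}$. For any fixed $C$ and $\epsilon\in(0,1)$, Hölder's inequality gives

$$\mathbb E[r_k^2e^{CM}]\le C_\epsilon\,\big(\mathbb E[r_k^2e^{-CM}]\big)^{1-\epsilon}.$$

With (20), these imply $\Delta_k\ge c_\epsilon\mathcal E^{1+\epsilon}-C|\delta|\sqrt{\mathcal E}$ for every $\epsilon>0$. By (18), $\mathcal E=\tilde O(1/k)$. Consequently

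$$\begin{gathered}\int Vdq_k,\ \ \mathbb Er_k,\ \ \mathbb E[r_k^2e^{CM}]=\tilde O(k^{-1}),\qquad \|f_k\|,\ \|m_k\|=\tilde O(k^{-1/2}),\qquad\|\theta_k\|=\tilde O(1),\\ W_k,\ \ w_{k,i}-w_i=\tilde O(k^{-1/4}),\qquad\|r_k-f_k\|,\ \ \|m_k-f_k-\delta\xi\|=\tilde O(k^{-3/4}).\end{gathered}\tag{21}$$

**The form of the iterates.** Insert $\frac1{1+r}=1-r+\frac{r^2}{1+r}$ into $c_k$. By (21), in $C^1$,

$$c_k=e^{-V}(1-\delta U-Tm_k)+\tilde O(1/k).\tag{22}$$

Taking logarithms and summing gives

$$\log q_k=-kV-\sqrt k\,G_k+R_k,\qquad G_k=b_kU+T\theta_k,\qquad\|R_k\|_{\rm Lip}=\tilde O(1),\tag{23}$$

where the Lipschitz norm includes the supremum. By (18),

$$G_k\ge-\sqrt k\,V-\tilde O(k^{-1/2}).\tag{24}$$

Since $\sum_iw_iG_k(y_i)=\mathbb E\theta_k=0$, this forces $G_k(y_i)=\tilde O(k^{-1/2})$. Evaluating (24) at $y_i\pm k^{-1/4}v$, for a soft unit vector $v$, then gives $\nabla G_k(y_i)\cdot v=\tilde O(k^{-1/4})$. These numbers are the inner products of $\theta_k$ with the functions that span $\mathcal H^\perp$. Hence

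$$\operatorname{dist}(\theta_k,\mathcal H)\to0,\qquad\text{and in particular}\quad\langle\xi,\theta_k\rangle\to0.\tag{25}$$

**Two expansions.** By (23), $q_k\le\exp(-k^{3/4}+\tilde O(k^{1/2}))$ on $\{V>k^{-1/4}\}$. So $\int V^2dq_k=o(1/k)$. With $P_k=\int(V+\delta U)\,dq_k$, equation (20) becomes

$$-\mathbb Er_k=P_k+\delta\langle\xi,f_k\rangle+o(1/k).$$

Cubic terms are negligible, since $\mathbb E[|r_k|^3e^{CM}]=\tilde O(k^{-5/4})$. Expanding $\Delta_k$ gives

$$\Delta_k=P_k+\tfrac12\|m_k\|^2-\tfrac12\delta^2\|\xi\|^2+o(1/k).\tag{26}$$

Similarly,

$$\sum_iw_ic_k(y_i)=\mathbb E\frac1{1+r_k}=1-\mathbb Er_k+\|f_k\|^2+o(1/k).$$

By (22), $c_k(y_i)=1-Tm_k(y_i)+\tilde O(1/k)$. Expanding the logarithm to second order therefore gives

$$\sum_iw_i\log c_k(y_i)=P_k+Q(m_k)-\delta\langle\xi,m_k\rangle+o(1/k),\tag{27}$$

where $Q(m)=\|m\|^2-\frac12\sum_iw_i(Tm(y_i))^2$. Jensen's inequality gives $Q(m)\ge\frac12\|m\|^2$. This is the fact, noted in [4], that the eigenvalues of $A$ are at most $1$.

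Finally, $k(V+\delta U)\ge-C$ on $\mathcal Y$. In Case I this holds because $\delta=0$, and in Case II because $|U|\le C\sqrt V$.

## Appendix C: Proof of Theorems 2 and 3

We follow the mean logarithmic height of the peaks, $H_k=\sum_iw_i\log q_{k,i}(0)$.

**Lemma 6.** *We have $H_k\le C(1+\|\theta_k\|)$ for large $k$. Moreover, the following hold along any sequence of pairs with $k\to\infty$ and $b_k\to b$.*

*(a) If $\theta_k\to\bar\theta$ weakly, then $\bar\theta\in\mathcal H$ and $\limsup H_k\le-\Lambda(b,\bar\theta)$.*

*(b) If in addition $H_k\to-\Lambda(b,\bar\theta)>-\infty$, then $q_{k,i}\to\mu_i(b,\bar\theta)$ pointwise and in $L^1$.*

*(c) If $\vartheta_k\to\vartheta$ in $\mathcal H$ and $bU+T\vartheta$ is confining, then*

$$\sqrt k\,\langle m_k,\theta_k-\vartheta_k\rangle\le H_k+\Lambda(b,\vartheta)+o(1).$$

*Proof.* Let $\ell_{k,i}$ be the soft component of $k^{1/4}\nabla G_k(y_i)$. By (13) and (23), locally uniformly in $u$,

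$$q_{k,i}(u)=q_{k,i}(0)\exp\big(-V_i(u)-[G_k]_i(u)-\ell_{k,i}\cdot v+o(1)\big).\tag{28}$$

Both $V_i$ and $[G_k]_i$ are even in $v$. So for each fixed $R$,

$$q_{k,i}(0)\int_{|u|\le R}e^{-V_i-[G_k]_i}\cosh(\ell_{k,i}\cdot v)\,du\le1+o(1).\tag{29}$$

Taking $R=1$ proves the first claim.

(a) By (25), $\bar\theta\in\mathcal H$. By (24), $\bar G=bU+T\bar\theta$ is nonnegative on $\{V=0\}$. The coefficients of $[G_k]_i$ converge to those of $[\bar G]_i$. Letting $k\to\infty$ and then $R\to\infty$ in (29) gives $\limsup q_{k,i}(0)\le1/I_i$, where $I_i=\int e^{-V_i-[\bar G]_i}du$. This proves (a).

(b) The hypothesis forces $q_{k,i}(0)\to1/I_i$ for every $i$. For every $R\ge1$, (29) then gives

$$\limsup\int_{|u|\le1}e^{-V_i-[\bar G]_i}\big(\cosh(\ell_{k,i}\cdot v)-1\big)du\le\int_{|u|>R}e^{-V_i-[\bar G]_i}du .$$

Thus $\ell_{k,i}\to0$. Pointwise convergence follows from (28), and $L^1$ convergence from Scheffé's lemma.

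(c) Put $G_k'=b_kU+T\vartheta_k$. By (21) and (25), the left side is $\sqrt k\int(G_k-G_k')\,dq_k+o(1)$. By (23) and Jensen's inequality on each cell, this is at most

$$\int R_k\,dq_k+\sum_iw_{k,i}\log\Big(\frac1{w_{k,i}}\int_{\mathcal Y_i}e^{-kV-\sqrt kG_k'}dy\Big)+o(1).$$

By (21) and (23), the first term is $\sum_iw_iR_k(y_i)+o(1)$, and $\sum_iw_iR_k(y_i)=\sum_iw_i\log q_k(y_i)$.

By (14), the $G_k'$ are confining with common constants for large $k$. Dominated convergence, using (15), shows that the integral over $\mathcal Y_i$ equals

$$k^{-\alpha_i}\Big(\int e^{-V_i-[bU+T\vartheta]_i}du+o(1)\Big).$$

Since $(w_{k,i}-w_i)\log k\to0$, the claim follows. ∎

As $J$ is compact, these statements along sequences yield bounds that are uniform in $\delta$. We now prove the theorems in three steps.

**Step 1: convergence of $\theta_k$.** Fix $\eta$ and its reference curve $\vartheta$. Put $D_k=\theta_k-\vartheta(b_k)$ and $a_k=k\|D_k\|^2$. The derivative of $\sqrt t\,\vartheta(\delta\sqrt t)$ is $\tilde g(\delta\sqrt t)/\sqrt t$, and $\tilde g$ is Lipschitz. Hence

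$$\sqrt{k+1}\,D_{k+1}-\sqrt k\,D_k=m_k-\tilde g(b_k)/\sqrt k+O(k^{-3/2}).$$

By (21) and Lemma 6(c),

$$\tfrac12(a_{k+1}-a_k)\le S_k+o(1),\qquad S_k:=H_k+\Lambda(b_k,\vartheta(b_k))-\langle\tilde g(b_k),D_k\rangle.\tag{30}$$

We claim that $\limsup(S_k-\frac14\|D_k\|^2)\le\eta$. Along a sequence with $\|\theta_k\|\to\infty$, this expression tends to $-\infty$, because $H_k\le C(1+\|\theta_k\|)$. Along a bounded sequence, pass to a subsequence on which $b_k$ converges and $\theta_k$ converges weakly. The claim then follows from Lemma 6(a), weak lower semicontinuity of the norm, and (17).

Thus $a_{k+1}\le(1+\frac1{2k})a_k+3\eta$ beyond an index that does not depend on $\delta$. By induction, $a_k\le6\eta k+C_\eta\sqrt k$. Since $\eta$ is arbitrary,

$$\|\theta_k-\theta(b_k)\|\to0.\tag{31}$$

**Step 2: convergence of the profiles.** By (31) and Lemma 6(a), $H_k\le h(b_k)+o(1)$. We also have $S_k\le H_k-h(b_k)+C\eta+o(1)$, with $C$ independent of $\eta$. Sum (30), use $a_k\ge0$, and let $\eta\to0$. This shows that the Cesàro means of $H_k-h(b_k)$ are at least $-o(1)$. Together with the upper bound, it gives

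$$\frac1k\sum_{j=1}^{k}|H_j-h(b_j)|\to0.\tag{32}$$

Now sum (27) over $N\le k<N'$, where $N'\le2N$. The terms $\delta\langle\xi,m_k\rangle$ telescope to $o(1)$ by (25), so

$$H_{N'}-H_N+\alpha\log\frac{N'}N=\sum_{N\le k<N'}\big(P_k+Q(m_k)\big)+o(1).\tag{33}$$

Since $P_k\ge-C/k$, it follows that $H_{N'}\ge H_N-C\log(N'/N)-o(1)$. Average this over $N\in[(1-t)N',N']$, apply (32), and let $t\to0$. The result is $H_{N'}\ge h(b_{N'})-o(1)$.

Therefore $H_k-h(b_k)\to0$. Lemma 6(b) now gives the convergence of $q_{k,i}$ in both theorems. The convergence of the masses is in (21).

**Step 3: the Lagrangian.** Since $k(V+\delta U)\ge-C$, Step 2 and Fatou's lemma give

$$kP_k\ge P(b_k)-o(1).\tag{34}$$

Write $m_k=g(b_k)/\sqrt k+\nu_k$. As $g(b_k)\in\mathcal H$,

$$Q(m_k)=\|g(b_k)\|^2/k+2\langle g(b_k)/\sqrt k,\nu_k\rangle+Q(\nu_k).$$

Consider the block $N\le k<2N$. By (31), the partial sums of $\nu_k$ within it are $o(\sqrt N)$. The sequence $g(b_k)/\sqrt k$ has supremum and total variation $O(N^{-1/2})$ there. Summation by parts shows that the cross terms sum to $o(1)$.

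Take $N'=2N$ in (33). By Step 2 and (16), its left side is

$$\sum_{N\le k<2N}\frac{P(b_k)+\|g(b_k)\|^2}k+o(1).$$

Subtracting this from the right side yields

$$\sum_{N\le k<2N}\Big(P_k-\frac{P(b_k)}k+Q(\nu_k)\Big)=o(1).$$

By (34) and $Q(\nu)\ge\frac12\|\nu\|^2$, the block sums of $|P_k-P(b_k)/k|$ and of $\|\nu_k\|^2$ both tend to zero. With (26) and the Cauchy-Schwarz inequality,

$$\sum_{N\le k<2N}\Big|\Delta_k-\frac{\gamma(b_k)}k\Big|\to0.$$

The sequence $\Delta_k$ is nonincreasing, so $\Delta_N$ lies between its averages over $[N,(1+t)N]$ and $[(1-t)N,N]$. Letting $N\to\infty$ and then $t\to0$ gives $N\Delta_N-\gamma(b_N)\to0$. In Case II we choose $B$ large enough to cover these blocks. This proves (9) and (10).

It remains to prove Theorem 2(b). By (9), (21) and (26), $\int Vdq_k+\|f_k\|^2=O(1/k)$. Then (19) gives $\int\rho^2dq_k=O(k^{-1/2})$ and $W_k=O(k^{-1/4})$. If $s=0$, then $\rho\le C(\sqrt V+\rho^2)$ by (14), and (19) gives $W_k=O(k^{-1/2})$. The matching lower bounds follow from part (a) and $W_k\ge\int\rho\,dq_k$. ∎

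## Appendix D: Proofs of Propositions 1 and 4 and Corollary 3.1

*Proof of Proposition 1.* First suppose that no nonzero real-analytic function on $\mathbb R^n$ vanishes $p$-almost everywhere. This covers (a), and also (b) when the support is infinite.

We claim that the range of $T$ is dense in $C^2(\mathcal Y)$. A continuous functional that annihilates every $e^{-V}T\theta$ defines a compactly supported distribution whose convolution with a Gaussian vanishes $p$-almost everywhere. This convolution is analytic, so it vanishes identically. Taking Fourier transforms shows that the functional is zero, and the claim follows from the Hahn-Banach theorem.

Density implies the required linear independence. For (4), take $\varphi=C\prod_i|y-y_i|^2$, with $C$ so large that $\varphi\ge2\rho^2$. A dense subspace meets any closed subspace of finite codimension densely. Hence some $T\zeta$ is arbitrarily $C^2$-close to $\varphi$ and vanishes, with its gradient, at every atom. Then $\zeta\in\mathcal H$, and $T\zeta\ge\rho^2$ by Taylor's formula.

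In (b), $c_{q_*}$ is analytic and decreases strictly as $y$ moves away from the convex hull of the source's support. So $\{V=0\}$ is finite and interior to $\mathcal Y$. It remains to treat a source with finitely many values, say $N$.

We use the following bound [21]: a nonzero sum $\sum_jp_j(y)e^{a_jy}$, with real polynomials $p_j$ and distinct real $a_j$, has at most $\sum_j(1+\deg p_j)-1$ real zeros, counted with multiplicity.

The derivative $c_{q_*}'$ is a positive function times such a sum, with $N$ linear polynomials. By Rolle's theorem, $V$ has at most $2N$ zeros. Their orders are even, say $2l_j$, so $\sum_jl_j\le N$.

The functions $T\theta$ form an $N$-dimensional space whose nonzero members have at most $N-1$ zeros. We can therefore prescribe freely the derivatives of $T\theta$ of orders below $l_j$ at the $j$-th zero of $V$. An atom has a soft direction exactly when $l_j\ge2$, so linear independence follows.

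Choose $T\zeta$ to match these derivatives of $2\rho^2$ at the atoms, and its value at the other zeros of $V$. Then $\zeta\in\mathcal H$. Near the atoms $|T\zeta-2\rho^2|\le C\sqrt V$, and near the other zeros $T\zeta>\rho^2$. Elsewhere $V$ is bounded away from zero. This proves (4). ∎

*Proof of Proposition 4.* Let $N$ be the number of distinct values $t_x$, and put $\tau=\log\frac y{1-y}$. Up to a positive factor depending on $x$, the kernel $e^{-\beta_*d(x,y)}$ equals $(1-y)^{\beta_*}e^{\beta_*t_x\tau}$. Hence the $T\theta$ again form an $N$-dimensional space whose nonzero members have at most $N-1$ zeros.

The derivative $c_{q_*}'$ is a positive function times

$$\sum_xa_x\big(t_x-(1-t_x)e^\tau\big)e^{\beta_*t_x\tau},\qquad a_x>0 .$$

This sum is positive for $y<\min t_x$ and negative for $y>\max t_x$. It involves at most $2N$ exponentials, so it has at most $2N-1$ zeros. The argument for finite sources above now applies unchanged. ∎

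*Proof of Corollary 3.1.* Let $\pi_t$ be the law of $t^{-1/4}v$ under $\mu_{\sqrt t}$. Define the convex functional

$$\Phi(\pi)=\frac{3-\kappa}{24}\int v^4d\pi-\frac12\int v^2d\pi+\frac{\kappa-1}8\Big(\int v^2d\pi\Big)^2 .$$

By (12), $\Phi(\pi_t)=\gamma(\sqrt t)/t$. Let $\Phi'_t(v)$ be the first variation of $\Phi$ at $\pi_t$, a nonconstant quartic polynomial. Equation (11) says that $\partial_t\log\pi_t=-\Phi_t'+\int\Phi_t'\,d\pi_t$. Hence, for any bounded compactly supported density $r$,

$$\frac d{dt}\Phi(\pi_t)=-\operatorname{Var}_{\pi_t}\Phi_t'<0,\qquad\frac d{dt}D(r\|\pi_t)=\int\Phi_t'\,d(r-\pi_t)\le\Phi(r)-\Phi(\pi_t).$$

Since $\gamma(0)\ge\frac18$, we have $\Phi(\pi_t)>0$ for small $t$. Take $r$ uniform on an interval around $0$ so short that $\Phi(r)<0$. The divergence stays nonnegative, so $\Phi(\pi_t)$ must eventually become negative.

Thus $\gamma$ has a single positive zero $b_\kappa$, at which it changes sign. Apply Theorem 3 at $k=\lfloor b^2/(\beta-1)^2\rfloor$, for $b$ on either side of $b_\kappa$. Since $L_\beta(q_k)$ is nonincreasing in $k$, it follows that $(\beta-1)^2k(\beta)\to b_\kappa^2$. ∎
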